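# Influence Swings: Sharp Limits on How Often Sample Influence Fluctuates During Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stability bounds limit how large the leave-one-out influence of a sample can become, but say little about how often it can rise and fall. We study the window influence that Xu and Wu defined for their Dynamic Influence Tracker (DIT). We count its *swings*: non-overlapping windows whose influence is at least a fixed fraction of the stability bound for the whole run. For $N$ smooth convex Lipschitz losses and $T$ steps, we obtain three results: 1) Under full-batch gradient descent, the worst-case number of swings is $\Theta(\min\{\sqrt T,\sqrt N\})$. 2) Under single-sample SGD, with replacement or with reshuffling, it is $\Theta(\min\{\sqrt T,\sqrt N+NT^{-1/4}\})$, which peaks at $N^{2/3}$. 3) A fixed sample order allows order $N$ swings, and the linearized DIT estimate obeys no bound in terms of $N$. The upper bounds are dimension-free and allow the windows to be chosen after training. The lower bounds are attained by a single coordinate.**

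## I. Introduction

The influence of a training sample need not accumulate steadily. Xu and Wu [1] extend SGD-influence [2] to arbitrary time windows. They report a class of "Highly Fluctuating" samples, present even in logistic regression, and in their network experiments DIT is least accurate on this class. Lee et al. [3] observe sign changes and warn that contributions from different stages may cancel.

These observations raise two questions:

*1) How many times can the true influence of one sample swing during a run?*

*2) Does the answer depend on how the samples are drawn?*

Existing tools leave three obstacles. First, stability [4] bounds the distance between the runs with and without a sample, but two runs at nearly constant distance can circle each other. Second, the length of either run can be $N$ times their distance, so bounds on a single path are too weak. Third, circling is detected by comparing one run with the *future* of the other, which depends on the current batch.

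We overcome the first two obstacles by applying convexity around a cycle of four iterates, two from each run. An exchange argument handles the third. To our knowledge, the best count that follows from earlier methods is $O(\min\{\sqrt T,N\})$. For a fixed sample order, its maximum value $N$ cannot be improved. For full batches and random orders, we replace it by the exact rates.

Our contributions are the following:

- **A Square-Root Law for Gradient Descent.** With learning rate $\eta$ and gradient bound $G$, the net influence of a sample is at most $\eta GT/N$. We show that its absolute influences over any partition into windows sum to $O(\eta GT/\sqrt N)$. This is attained in six dimensions.
- **The Exact Rate for SGD.** We determine the worst-case number of swings at every training length of at least one epoch. Sampling noise raises its maximum from $N^{1/2}$ to $N^{2/3}$.
- **A Limit of Linearized Tracking.** DIT can report order $\sqrt T$ swings for a sample whose true influence is monotone.

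## II. Preliminaries

Let $\ell_i(\theta)=\ell(z_i;\theta)$ for $i\in[N]$, where $N\ge2$ and $\theta\in\mathbb R^p$. We assume throughout:

- **(A1)** Each $\ell_i$ is convex and $G$-Lipschitz.
- **(A2)** The learning rate $\eta$ is constant, and each $\ell_i$ is $(1/\eta)$-smooth, meaning that its gradient is $(1/\eta)$-Lipschitz.

The letters $c$ and $C$ denote positive absolute constants.

**Definition 1 (Sampling).** The batches $S_0,S_1,\dots$ have size $b$. Under *independent sampling*, they are independent uniform subsets of $[N]$. Under *reshuffling*, $b$ divides $N$, and each epoch cuts a fresh uniform permutation into batches. The case $b=N$ is gradient descent (GD). We assume $bT\ge N$.

**Definition 2 (SGD and Counterfactual SGD [1], [2]).** Fix a sample $j$. The runs $x_t=\theta^{[t]}$ and $y_t=\theta_{-j}^{[t]}$ share their initial point and batches. They follow $x_{t+1}=x_t-\eta g_t$ and $y_{t+1}=y_t-\eta g_t^-$, where
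$$
g_t=\frac1b\sum_{i\in S_t}\nabla\ell_i(x_t),\qquad g_t^-=\frac1b\sum_{i\in S_t\setminus\{j\}}\nabla\ell_i(y_t).
$$

**Definition 3 (Window Influence [1]).** Let $\Delta_t=y_t-x_t$. The parameter change in a window, and its value on a query $q$, are
$$
\Delta\theta_{-j}^{[t_1,t_2]}=\Delta_{t_2}-\Delta_{t_1},\qquad Q_{-j}^{[t_1,t_2]}(q)=\langle q(t_2),\Delta_{t_2}\rangle-\langle q(t_1),\Delta_{t_1}\rangle .
$$

The natural unit of influence is
$$
\delta=\eta GT/N .
$$
Indeed, $\mathbb E\|\Delta_t\|\le\delta$ for $t\le T$, and linear losses attain this bound [4], [5].

## III. Influence Swings in Time Windows

### A. Problem Formulation

Windows are *non-overlapping* if they share at most endpoints.

**Definition 4 (Swing Count and Gross Influence).** For $0<\varepsilon\le1$, the swing count $J_\varepsilon$ is the largest number of non-overlapping windows in $[0,T]$ that satisfy
$$
\|\Delta\theta_{-j}^{[t_1,t_2]}\|\ge\varepsilon\delta .
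$$
The count $J_\varepsilon(q)$ uses $|Q_{-j}^{[t_1,t_2]}(q)|$ in place of the norm. The gross influence is $V=\sum_{t<T}\|\Delta_{t+1}-\Delta_t\|$.

These quantities are computed on the realized run. Clearly $J_\varepsilon\le V/(\varepsilon\delta)$, and $J_\varepsilon(q)\le J_\varepsilon$ for every constant unit query.

Two elementary bounds serve as a baseline. Bounded gradients give $V\le2N\delta$. Co-coercivity gives $\mathbb EV\le2\sqrt T\,\delta$ (Lemma 1 in Appendix A).

### B. Estimation of Influence at a Fixed Lag

Replacing $\ell_i(\theta)$ by $\ell_i(\eta G\theta)/(\eta G^2)$ preserves all swing counts. We therefore take $\eta=G=1$ in the upper bounds, so that $\delta=T/N$.

Let $F=\frac1N\sum_i\ell_i$ and $F^-=F-\ell_j/N$. Consider GD first. For $s<t$, convexity along the cycle $x_s\to y_t\to y_s\to x_t\to x_s$ gives
$$
\begin{aligned}
\langle g_s,y_t-x_s\rangle&\le F(y_t)-F(x_s), &\quad \langle g_t^-,y_s-y_t\rangle&\le F^-(y_s)-F^-(y_t),\\
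\langle g_s^-,x_t-y_s\rangle&\le F^-(x_t)-F^-(y_s), &\quad \langle g_t,x_s-x_t\rangle&\le F(x_s)-F(x_t).
\end{aligned}\tag{1}
$$
The right sides sum to $(\ell_j(y_t)-\ell_j(x_t))/N$. Since $g_s-g_s^-=\Delta_{s+1}-\Delta_s$, adding the four inequalities yields
$$
\langle\Delta_{s+1}-\Delta_s,\Delta_t\rangle\le\langle g_t-g_s,x_t-x_s\rangle+\langle g_t^--g_s^-,y_t-y_s\rangle+\frac{\|\Delta_t\|}N. \tag{2}
$$
Each inner product on the right measures how fast one run contracts toward a delayed copy of itself. At lag $d=t-s$, these copies start within distance $d$, so their total contraction is at most $d^2$.

Set $\Delta_t=0$ for $t\le0$, and define
$$
R(d)=\sum_{t\le T}\|\Delta_t-\Delta_{t-d}\|^2 .
$$
Appendix A sums Eq. (2) and accounts for sampling. The result, for every $b$ and $d\ge1$, is
$$
\mathbb ER(d)\le Cd\,\big(d^2+\delta^2+T/b\big). \tag{3}
$$

### C. Swing Count Analysis

Define
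$$
\Lambda=\max\big\{\sqrt N,\;N(bT)^{-1/4}\big\}.
$$

**Theorem 1 (Upper Bound on Swings).** *Under either sampling scheme, in every dimension,*
$$
\mathbb EJ_\varepsilon\le C\varepsilon^{-2}\min\{\sqrt T,\Lambda\}.
$$
*For GD, moreover, $V\le C\delta\min\{\sqrt T,\sqrt N\}$.*

The proof is in Appendix B. Maximizing over $T$ gives $\mathbb EJ_\varepsilon\le C\varepsilon^{-2}N^{2/3}b^{-1/6}$, however long training lasts.

*Remark 1.* If a query varies in time and $\|q(t)\|\le1$, then
$$
|Q_{-j}^{[t_1,t_2]}(q)|\le\|\Delta\theta_{-j}^{[t_1,t_2]}\|+\|\Delta_{t_1}\|\,\|q(t_2)-q(t_1)\|.
$$
Swings beyond the order allowed by Theorem 1 must therefore come from movement of the query.

## IV. Worst-Case Influence Patterns

### A. Query-Based Lower Bound

**Theorem 2 (Matching Lower Bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $b\in\{1,N\}$ and $bT\ge N$. There are losses satisfying (A1) and (A2), an initial point, and a constant coordinate query $q$ such that, under either sampling scheme,*
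$$
\mathbb EJ_{\varepsilon_0}(q)\ge c\min\{\sqrt T,\Lambda\}.
$$
*Dimension $6$ suffices for $b=N$, and dimension $O(N^5)$ suffices for $b=1$.*

Since $V\ge\varepsilon_0\delta J_{\varepsilon_0}$, the bound on gross influence in Theorem 1 is also sharp. Table I lists the resulting rates.

**Table I.** Worst-case expected swing count for fixed $\varepsilon\le\varepsilon_0$, up to constant factors.

| Training length | GD | Single-sample SGD |
|---|---|---|
| $N\le T\le N^{4/3}$ | $\sqrt N$ | $\sqrt T$ |
| $N^{4/3}\le T\le N^2$ | $\sqrt N$ | $NT^{-1/4}$ |
| $T\ge N^2$ | $\sqrt N$ | $\sqrt N$ |
| Maximum over $T$ | $N^{1/2}$ | $N^{2/3}$ |

The SGD count is not monotone in $T$. This is possible because the unit $\delta$ grows linearly in $T$, while accumulated sampling noise grows like $\sqrt T$.

### B. Construction

Sample $j$ first pushes the two runs to opposite points of a circle of radius of order $\delta$. The other losses then rotate both runs at speed $v$, which produces order $vT/\delta$ swings. The task is to make this motion consistent with convexity.

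*1) Full Batches:* Comparing one run with the other at lag $d$ leaves a deficit of order $v^2|d|$ in the convexity inequality. A decaying clock coordinate supplies a surplus $d^2/T$. A slowly shrinking gap between the runs supplies a surplus $\delta^2/T$. Together they cover the deficit when $v^2\le c\delta/T$, which gives order $\sqrt N$ swings for $T\ge N$.

*2) Single Samples:* Each step now starts a short-lived motion in fresh coordinates, selected by the last five samples. These motions are tuned to cancel the deficit to first order. Different sample histories assign different ages to the same coordinates. However, every history has exactly one motion of each relevant age, so the first-order effects of this mismatch cancel too. The remaining terms allow $v^2$ to reach order $T^{-1/2}$.

Appendices C and D give the complete construction.

## V. Fixed Orders and Linearized Estimates

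### A. Fixed Sample Order

Theorem 1 fails if the order is chosen in advance to suit the losses.

**Proposition 3 (Cyclic Order).** *For all large $N$, with $b=1$ and $T=N^2$, there are losses on $\mathbb R^2$ satisfying (A1) and (A2) and a cyclic order for which $J_c(e_1)\ge cN$.*

This matches the bound $J_\varepsilon\le2N/\varepsilon$, which holds for every order.

### B. Swings Reported by DIT

For twice differentiable losses, DIT [1] replaces $\Delta_t$ by the solution of
$$
\widehat\Delta_{t+1}=(I-\eta H^{[t]})\widehat\Delta_t+\mathbf 1_{j\in S_t}\frac\eta b\nabla\ell_j(x_t),\qquad\widehat\Delta_0=0,
$$
where $H^{[t]}$ is the batch Hessian at $x_t$.

**Proposition 4 (Spurious Swings).** *For GD with any $N\ge2$ and $T\ge C$, there are $C^\infty$ losses on $\mathbb R^2$ satisfying (A1) and (A2) such that $\Delta_t$ moves monotonically along a line, while the first coordinate of $\widehat\Delta_t$ has at least $c\sqrt T$ swings of size $\delta/2$.*

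The Hessians in this example vary rapidly, so it does not conflict with the error bound in [1]. It shows that linearization loses the constraint behind Theorem 1. Both propositions are proved in Appendix E.

## VI. Related Works

Influence functions [6] describe a converged model, while SGD-influence [2] and DIT [1] follow the training trajectory. Wang et al. [7] study how influence depends on when a sample is used. Lee et al. [3] connect sign changes to stagewise learning, and Deng et al. [8] analyze the errors of trajectory-based estimates. These works describe or estimate the dynamics. Our results bound how much fluctuation is possible.

Algorithmic stability bounds the distance between neighbouring runs for smooth [4], [5] and nonsmooth [9] convex losses. Lemma 1 is this standard argument with the co-coercivity term retained. Lemma 2 adapts the exchange arguments of Nagaraj et al. [10] and Sherman et al. [11].

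Path-length bounds [12] concern a single trajectory. For convex gradient flows, $L^2$ convergence of discrete velocities [13] and fractional time regularity [14] are classical topics, and Step 3 of Appendix B is a discrete estimate of the latter kind. The cycle in Eq. (1) is an instance of cyclic monotonicity [15].

Our lower bound uses the interpolation criterion of Taylor et al. [16]. Storing samples in the iterate also appears in the generalization lower bounds of Schliserman et al. [17]. The examples in Section V use the classical device of turning a vector by many projections, which Evron et al. [18] applied to cyclic training.

## VII. Conclusion

For smooth convex Lipschitz losses, the influence of one sample can swing order $N^{1/2}$ times under GD, $N^{2/3}$ times under randomly ordered SGD, and $N$ times under a fixed order. None of these rates can be improved. They are worst-case statements for a constant learning rate, and we have not optimized the constants. We do not know whether Theorem 1 is sharp for intermediate batch sizes, or whether SGD attains $N^{2/3}$ in bounded dimension.

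## Appendix A. Detailed Derivation of the Lag Estimate

In Appendices A and B, $\eta=G=1$, and the runs are continued beyond step $T$ when needed. Note that $y_t$ is ordinary SGD with $\ell_j$ replaced by zero. Every statement about the single run $x_t$ therefore also holds for $y_t$.

**Lemma 1 (Baseline).** *We have $\mathbb E\max_{t\le T}\|\Delta_t\|\le\delta$, $\mathbb EV\le2\sqrt T\delta$, and $\mathbb ER(1)\le16\min\{\delta^2,T\}$.*

*Proof.* Let $\chi_t=\mathbf 1_{j\in S_t}/b$ and $K_t=\sum_{s<t}\chi_s$. Write
$$
\Delta_{t+1}=\Delta_t-a_t+\chi_t\nabla\ell_j(x_t),\qquad a_t=\frac1b\sum_{i\in S_t\setminus\{j\}}\big(\nabla\ell_i(y_t)-\nabla\ell_i(x_t)\big).
$$
Co-coercivity states that $\|a_t\|^2\le\langle a_t,\Delta_t\rangle$, so $\|\Delta_t-a_t\|^2\le\|\Delta_t\|^2-\|a_t\|^2$. Hence $\|\Delta_t\|\le K_t$ and
$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\|a_t\|^2+K_{t+1}^2-K_t^2 .
$$
Summing gives $\sum_{t<T}\|a_t\|^2\le K_T^2$. Thus $R(1)\le4K_T^2$ and $V\le2\sqrt TK_T$.

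We have $\mathbb EK_T=\delta\ge1/b$. Independent sampling gives $\mathbb EK_T^2\le\delta^2+\delta/b\le2\delta^2$. Reshuffling gives $K_T\le\lceil b\delta\rceil/b\le2\delta$. Finally, bounded gradients give $R(1)\le4T$. ∎

An *exchange at step $t$* swaps two indices $i,i'\in[N]$. Under independent sampling it acts on $S_t$ only. Under reshuffling it acts on the whole epoch containing $t$.

An exchange preserves the law of the batches. It alters at most two batches, each in one element. Since gradient steps are nonexpansive, it moves every iterate by at most $4/b$ and every batch gradient by at most $6/b$.

**Lemma 2 (Exchange).** *If the random variables $h_1,\dots,h_N$ each change by at most $\gamma$ under every exchange at step $t$, then*
$$
\Big|\mathbb E\frac1b\sum_{i\in S_t}h_i-\mathbb E\frac1N\sum_{i=1}^Nh_i\Big|\le\gamma .
$$

*Proof.* Exchanging $i$ and $i'$ gives $|\mathbb E[\mathbf 1_{i\in S_t}h_i]-\mathbb E[\mathbf 1_{i'\in S_t}h_i]|\le\gamma b/N$. Average over $i'$, sum over $i$, and divide by $b$. ∎

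*Proof of Eq. (3).*

**Step 1: The Cycle with Random Batches.** The inequalities in Eq. (1) hold with the corresponding batch losses in place of $F$ and $F^-$. Apply Lemma 2 to the loss values at the four iterates. It follows that Eq. (2) holds in expectation, with an additional $C/b$ on the right.

**Step 2: Co-coercivity Across Time.** Let $\gamma_i=\nabla\ell_i(x_t)-\nabla\ell_i(x_s)$ and $\bar\gamma=\frac1N\sum_i\gamma_i$. Smooth convexity gives
$$
\langle\nabla\ell_i(x_t),x_t-x_s\rangle\ge\ell_i(x_t)-\ell_i(x_s)+\tfrac12\|\gamma_i\|^2 .
$$
Average this over $S_t$, and average the inequality with $s$ and $t$ interchanged over $S_s$. The right sides change by at most $C/b$ under an exchange. Adding the two averages and using Lemma 2 gives
$$
\mathbb E\langle g_t-g_s,x_t-x_s\rangle\ge\mathbb E\|\bar\gamma\|^2-C/b .
$$
Next apply Lemma 2 at step $t$ to $\langle\nabla\ell_i(x_t),g_t-g_s\rangle$, and at step $s$ to $\langle\nabla\ell_i(x_s),g_t-g_s\rangle$. This gives $\mathbb E\|g_t-g_s\|^2\le\mathbb E\langle\bar\gamma,g_t-g_s\rangle+C/b$. By Young's inequality,
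$$
\mathbb E\|g_t-g_s\|^2\le\mathbb E\|\bar\gamma\|^2+C/b\le\mathbb E\langle g_t-g_s,x_t-x_s\rangle+C/b. \tag{4}
$$

**Step 3: Summation at a Fixed Lag.** Put $t=s+d$ and $u_s=x_{s+d}-x_s$. Then
$$
2\langle g_t-g_s,u_s\rangle=\|u_s\|^2-\|u_{s+1}\|^2+\|g_t-g_s\|^2 .
$$
By Eq. (4) and $\|u_0\|\le d$, we obtain $\sum_{s=0}^{T-d}\mathbb E\langle g_{s+d}-g_s,u_s\rangle\le d^2+CT/b$. The same holds for $y$. Step 1 and Lemma 1 now give
$$
\sum_{s=0}^{T-d}\mathbb E\langle\Delta_{s+1}-\Delta_s,\Delta_{s+d}\rangle\le2d^2+\delta^2+CT/b. \tag{5}
$$

**Step 4: Summation over Lags.** Expanding the squares,
$$
R(d)-R(d-1)=\sum_{s=0}^{T-d}\Big(2\langle\Delta_{s+1}-\Delta_s,\Delta_{s+d}\rangle+\|\Delta_s\|^2-\|\Delta_{s+1}\|^2\Big).
$$
The last two terms telescope to a nonpositive number. Since $R(0)=0$, summing Eq. (5) over the lags $1,\dots,d$ proves Eq. (3). ∎

## Appendix B. Proof of Theorem 1

Lemma 1 gives $\mathbb EJ_\varepsilon\le2\sqrt T/\varepsilon$ and proves both claims when $T<N$. Assume $T\ge N$, and put $H=\max\{\delta,\sqrt{T/b}\}$. Then $1\le H\le T$ and $\sqrt{TH}=\delta\Lambda$.

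**Step 1: Two Bounds at Each Scale.** For $d\le H$, Eq. (3) gives $\mathbb ER(d)/d\le CH^2$. The triangle inequality gives $R(d)\le d^2R(1)$, so Lemma 1 gives $\mathbb ER(d)/d\le Cd\,\delta^2T/H^2$. Taking the geometric mean,
$$
\mathbb ER(d)/d\le C\delta\sqrt{Td}. \tag{6}
$$

**Step 2: Dyadic Decomposition.** Partition the integers $t\le T$ into blocks of length $2^l$, counting backward from $T$. Let $A_l$ be the sequence obtained by averaging $\Delta$ on each block. By Jensen's inequality, the squared jumps of $A_l$ sum to at most $R(2^l)/2^l$.

Choose $h=2^L\in(H/2,H]$ and write
$$
\Delta=A_L+\sum_{l<L}(A_l-A_{l+1}).
$$
The sequence $A_L$ has at most $2T/h$ nonzero jumps. Its total variation $U$ therefore satisfies
$$
\mathbb EU\le\sqrt{(2T/h)\,\mathbb ER(h)/h}\le C\delta\Lambda .
$$

On two sibling blocks of length $2^l$, the sequence $A_l-A_{l+1}$ equals plus or minus half the jump of $A_l$ between them. Its squared block values thus sum to at most $R(2^l)/2^{l+1}$.

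In a non-overlapping family, at most one window starts in a given block and ends outside it. At most one ends in the block and starts outside it. Hence the squared increments of $A_l-A_{l+1}$ over the family sum to at most $2R(2^l)/2^l$.

Let $U'=\sum_{l<L}(2R(2^l)/2^l)^{1/2}$. By Cauchy–Schwarz, the norms of the influences of any $n$ non-overlapping windows sum to at most $U+\sqrt n\,U'$. Taking $n=J_\varepsilon$ gives
$$
J_\varepsilon\le\frac{2U}{\varepsilon\delta}+\frac{U'^2}{\varepsilon^2\delta^2}.
$$
Eq. (6) and Minkowski's inequality give $\mathbb EU'^2\le C\delta\sqrt{TH}=C\delta^2\Lambda$. This proves the first claim.

**Step 3: Gross Influence for GD.** Co-coercivity gives $\|g_{s+1}\|^2\le\langle g_{s+1},g_s\rangle$. Thus $\|g_s\|$ is nonincreasing, and convexity gives $F(x_s)-F(x_{s+1})\ge\|g_{s+1}\|^2$.

Let $\bar g_s=(x_s-x_{s+d})/d$. Then $\|\bar g_s\|\le\|g_s\|$ and
$$
\langle g_s,\bar g_s\rangle\ge\frac{F(x_s)-F(x_{s+d})}d\ge\|g_{s+d}\|^2 .
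$$
Consequently,
$$
\sum_s\|g_s-\bar g_s\|^2\le2\sum_s\big(\|g_s\|^2-\|g_{s+d}\|^2\big)\le2d,
$$
and likewise for $g^-$.

Take $d=\lceil\delta\rceil$. Since $T/b=\delta\le\delta^2$, Eq. (3) with horizon $2T$ gives $\sum_{s<T}\|\Delta_{s+d}-\Delta_s\|^2\le Cd^3$. Now use
$$
\Delta_{s+1}-\Delta_s=(g_s-\bar g_s)-(g_s^--\bar g_s^-)+(\Delta_{s+d}-\Delta_s)/d .
$$
It follows that $R(1)\le C\delta$. Hence $V\le\sqrt{TR(1)}\le C\delta\sqrt N$. ∎

## Appendix C. A Convex Function That Rotates Two Runs

### A. Interpolation

For a maximum $\mathcal M$ of finitely many affine functions, its *envelope* is
$$
X\mapsto\min_{X'}\big\{\mathcal M(X')+\|X-X'\|^2/20\big\}.
$$
This Moreau envelope is convex and $\frac1{10}$-smooth, and it inherits the Lipschitz bound of $\mathcal M$. If a piece with slope $g$ is maximal at $X-10g$, then the minimum is attained there and the gradient at $X$ is $g$.

**Lemma 3 (Interpolation [16]).** *Suppose that finitely many triples $(X_\alpha,g_\alpha,f_\alpha)$ satisfy*
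$$
f_{\alpha'}-f_\alpha-\langle g_\alpha,X_{\alpha'}-X_\alpha\rangle\ge5\|g_\alpha-g_{\alpha'}\|^2\quad\text{for all }\alpha,\alpha'. \tag{7}
$$
*Then some convex, $\frac1{10}$-smooth, $\max_\alpha\|g_\alpha\|$-Lipschitz function has value $f_\alpha$ and gradient $g_\alpha$ at each $X_\alpha$.*

*Proof.* Take the envelope of the maximum of the pieces $f_\alpha+\langle g_\alpha,X-X_\alpha\rangle+5\|g_\alpha\|^2$. Eq. (7) says exactly that piece $\alpha'$ is maximal at $X_{\alpha'}-10g_{\alpha'}$. ∎

### B. Prescribed States

Identify $\mathbb C$ with $\mathbb R^2$. Fix a smooth $A:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Let $m$ be a large integer, let $0<r\le m^2$, and put
$$
\Gamma=\frac{\sin(1/m)}m\sum_{a=0}^{m-1}A\Big(\frac am\Big)A\Big(\frac{a+1}m\Big)\ge\frac cm .
$$
For a small constant $c_0$, we consider a deterministic case and a stochastic case:
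$$
\begin{aligned}
\text{(D)}\quad&\omega=\frac{c_0}m\min\{1,r^{-1/2}\},&&\kappa=0;\\
\text{(S)}\quad&\omega=\frac{c_0}m\min\{1,\sqrt m/r\},&&\kappa^2=r^2\omega\sin(\omega)/\Gamma .
\end{aligned}
$$
Let $v=r\omega$ and $\mu=r^2\omega\sin\omega-\kappa^2\Gamma$. In this appendix, $C$ does not depend on $c_0$.

In case (D) we have $\mu\le v^2\le c_0^2r/m^2$. In case (S) we have $\mu=0$ and $v^2\le c_0^2/m$. Hence, in both cases,
$$
v\le c_0\min\{1,r/m\},\quad\kappa^2\le Cv^2m,\quad\kappa^2+v^2\omega m^2\le Cc_0^2,\quad0\le\mu\le c_0^2r/m^2. \tag{8}
$$
For real $a$ and $n$, define
$$
k(a,n)=\kappa A(a/m)\,e^{\mathrm i(2a-n)/m},\qquad h(a,n)=k(a,n)-k(a+1,n+1).
$$

Let $\mathcal W$ be a finite set of at least $m+m^2$ labels. A *state* $\alpha=(\sigma,n,a)$ consists of a sign $\sigma=\pm1$, a time $n\in\{0,\dots,m^2\}$, and an age $a_w$ for each label $w$. Each age $0,\dots,m+n-1$ occurs exactly once. All other labels are *unused* and have age $\infty$.

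To a state we attach a clock $\tau$, timers $\xi_w$, a gap $\nu$, and a rotating part $P$ with step $W$:
$$
\tau=m^2(1-m^{-2})^n,\qquad\xi_w=(1-1/m)^{a_w},\qquad\nu=r\Big(1-\frac n{2m^2}\Big),
$$
$$
P=\big(re^{\mathrm i\omega n},\,(k(a_w,n))_w\big),\qquad W=\big((1-e^{\mathrm i\omega})re^{\mathrm i\omega n},\,(h(a_w,n))_w\big).
$$
Entries of unused labels are zero. In case (D), we omit the labels and their coordinates altogether. Set
$$
X_\alpha=(\tau,\xi,\sigma\nu,\sigma P),\qquad g_\alpha=\Big(\frac\tau{m^2},\frac\xi m,\frac{\sigma r}{2m^2},\sigma W\Big),
$$
$$
f_\alpha=\frac{\tau^2}{2m^2}+\frac{\|\xi\|^2}{2m}+\frac{r\nu}{2m^2}-\mu n .
$$
Subtracting $g_\alpha$ from $X_\alpha$ advances the time and every finite age by one. In case (S), raising the timer of any unused label from $0$ to $1$ then produces a state at time $n+1$, because $k(0,\cdot)=0$.

**Lemma 4 (Rotation).** *If $c_0$ is a sufficiently small absolute constant and $m\ge C$, there is a convex, $\frac1{10}$-smooth, $2$-Lipschitz function $\Phi$ with $\Phi(X_\alpha)=f_\alpha$ and $\nabla\Phi(X_\alpha)=g_\alpha$ for every state.*

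*Proof.* Fix two states, and mark the second with primes. Let $d=n'-n$, $\bar a_w=\min\{a_w,m\}$, and
$$
D=\frac{d^2}{m^2}+\frac1{m^3}\sum_w(\bar a'_w-\bar a_w)^2 .
$$

**Step 1: Size Estimates.** The functions $k$ and $h$ vanish for $a\ge m$, so we may replace $a_w$ by $\bar a_w$ in $P$ and $W$. For $l\le2$, their derivatives of order $l$ are bounded by $C\kappa m^{-l}$ and $C\kappa m^{-l-1}$, respectively. Each state has $m$ labels of age below $m$. Thus Eq. (8) and $\omega\le1/m$ give
$$
\|W\|^2\le Cv^2,\qquad\|W-W'\|^2\le Cv^2D. \tag{9}
$$
Together with $\|\xi\|^2\le m$, this shows $\|g_\alpha\|\le2$. Since $A(0)=A(1)=0$, we also have $\|P-W\|=\|P\|$. Therefore $\langle W,P\rangle\ge0$.

**Step 2: First-Order Cancellation.** Let $\Psi$ be an antiderivative of $a\mapsto\langle h(a,n),\partial_ak(a,n)\rangle$. Then $|\Psi''|\le C\kappa^2/m^3$. Direct calculation gives
$$
\big\langle(1-e^{\mathrm i\omega})re^{\mathrm i\omega n},\;\mathrm i\omega re^{\mathrm i\omega n}\big\rangle=-r^2\omega\sin\omega,
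$$
$$
\langle h(a,n),\partial_nk(a,n)\rangle=\kappa^2\,\frac{\sin(1/m)}m\,A\Big(\frac am\Big)A\Big(\frac{a+1}m\Big).
$$
The second expression sums to $\kappa^2\Gamma$ over the labels. Taylor's theorem, with the global derivative bounds of Step 1, yields
$$
\langle W,P'-P\rangle=-\mu d+\sum_w\Psi'(\bar a_w)(\bar a'_w-\bar a_w)+O\big((\kappa^2+v^2\omega m^2)D\big).
$$
The lists $(\bar a_w)$ and $(\bar a'_w)$ are permutations of each other, so $\sum_w[\Psi(\bar a'_w)-\Psi(\bar a_w)]=0$. A second application of Taylor's theorem shows that the displayed sum is $O(\kappa^2D)$. By Eq. (8),
$$
|\langle W,P'-P\rangle+\mu d|\le Cc_0^2D. \tag{10}
$$

**Step 3: Verifying Convexity.** Let $B$ be the left side of Eq. (7), and let $\iota=\mathbf 1_{\sigma\ne\sigma'}$. We split $B$ into three contributions.

1. The clock and timers contribute
$$
B_0=\frac{(\tau-\tau')^2}{2m^2}+\frac{\|\xi-\xi'\|^2}{2m}\ge\frac D{32},
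$$
because $|\tau-\tau'|\ge|d|/4$ and $|\xi_w-\xi'_w|\ge|\bar a_w-\bar a'_w|/(4m)$.

2. The gap contributes $\iota r\nu'/m^2\ge\iota r^2/(2m^2)$.

3. The remaining contribution is $-\mu d+\langle W,P\rangle-\sigma\sigma'\langle W,P'\rangle$. By Eq. (10) and $\langle W,P\rangle\ge0$, it is at least $-2\iota\mu|d|-Cc_0^2D$.

Eq. (8) gives $2\mu|d|\le c_0^2(r^2/m^2+D)$. For small $c_0$, we conclude that
$$
B\ge\tfrac14\big(B_0+\iota r^2/m^2\big).
$$
On the other hand, Eqs. (8) and (9) give
$$
\|g_\alpha-g_{\alpha'}\|^2\le\frac{2B_0}m+\frac{\iota r^2}{m^4}+Cv^2(D+\iota)\le\Big(\frac2m+Cc_0^2\Big)\Big(B_0+\frac{\iota r^2}{m^2}\Big).
$$
Thus Eq. (7) holds for small $c_0$ and large $m$, and Lemma 3 applies. ∎

Fix the ages at time $0$, and let $X^+$ and $X^-$ be the two initial states. Since $m\kappa^2\le Cc_0^2r^2$,
$$
\|X^+-X^-\|^2\le4(2r^2+m\kappa^2)\le9r^2. \tag{11}
$$

## Appendix D. Proof of Theorem 2

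We work with $\eta=1$ and construct $1$-smooth convex losses with an absolute Lipschitz bound $G_0$. Rescaling then gives any $\eta$ and $G$.

If $\min\{\sqrt T,\Lambda\}$ is bounded by an absolute constant, take $\ell_j(\theta)=-\theta_1$ and let all other losses be zero. The window $[0,T]$ then has influence at least $T/(2N)$ with probability at least $1/2$. We may therefore assume that $\min\{\sqrt T,\Lambda\}$ is large, and hence that $N$ and $T$ are large.

Set
$$
m=\lfloor\sqrt T/2\rfloor,\qquad K=\max\Big\{1,\Big\lfloor\frac{bm^2}{2N}\Big\rfloor\Big\},\qquad r=\frac K{3b}.
$$
Then $m^2\ge T/5$ and $T/(60N)\le r\le T/(3N)\le m^2$. Use case (S) if $b=1$ and $T\le N^2$, and case (D) otherwise. In either case,
$$
\omega m^2\ge c\min\{\sqrt T,\Lambda\}. \tag{12}
$$

**Step 1: Selecting Fresh Labels.** We first construct functions $\phi_i(u)$, for $i\ne j$, whose gradient steps follow the prescribed states. In case (D), take $u=X$, $u^\pm=X^\pm$, and $\phi_i=\Phi$.

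In case (S), let $\mathcal W$ consist of $[N]^5$ and $m$ extra labels, which carry the initial ages. We append a register $\rho\in\mathbb R^N$ that remembers the last four samples. For $w=(w_0,\dots,w_3)\in[N]^4$, define
$$
E_w=\sum_{l=0}^33^{-l}e_{w_l}.
$$
Then $\|E_w\|<3/2$. By considering the first differing letter, we see that $\|E_w-E_{w'}\|\ge\sqrt2/27$ for $w\ne w'$.

Let $Z=10^6$, and let $\Omega_i(\rho,\xi)$ be the envelope of
$$
\max_{w\in[N]^4}\Big\{\langle E_w,\rho\rangle-\frac Z2\|E_w\|^2-\xi_{(i,w)}\Big\}.
$$
Let $\mathcal H(\rho)$ be the radial Huber function that equals $\|\rho\|^2/3$ for $\|\rho\|\le2Z$ and grows linearly beyond. With $u=(X,\rho)$, define
$$
\phi_i(u)=\Phi(X)+\Omega_i(\rho,\xi)+\mathcal H(\rho)-Z\rho_i,\qquad u^\pm=(X^\pm,ZE_{(j,j,j,j)}).
$$

Suppose that $X$ is a state and $\|\rho-ZE_w\|\le Z/50$. For $w'\ne w$ and $s=\|E_w-E_{w'}\|$, piece $w$ exceeds piece $w'$ by at least
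$$
Zs(s/2-1/50)-1>300 .
$$
All slopes have norm below $2$, so shifting the argument by ten times a slope changes this difference by at most $80$. Hence $\nabla\Omega_i=(E_w,-e_{(i,w)})$.

A step on $\phi_i$ therefore advances the state and adds $1$ to the timer $(i,w)$. It sends $\rho$ to $\rho/3+Ze_i-E_w$. The distance of this vector from $ZE_{(i,w_0,w_1,w_2)}$ is at most
$$
Z/150+Z/81+3/2<Z/50 .
$$
By induction, the runs from $u^+$ and $u^-$ follow states with opposite signs and equal ages for $m^2$ steps, provided that no five-letter label repeats.

In both cases, the functions $\phi_i$ are convex, $\frac9{10}$-smooth, and $L$-Lipschitz for an absolute constant $L$. Since $f_\alpha$ does not depend on the sign, we may subtract constants so that $\phi_i(u^+)=\phi_i(u^-)=0$.

**Step 2: Delaying the Rotation.** Let $\psi$ satisfy $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,s\}\}$. Put $M=10(1+L^2)$, append a coordinate $\gamma$, and define
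$$
\tilde\ell_i(u,\gamma)=\phi_i(u)+M\psi\Big(\frac{\gamma-\phi_i(u)}M\Big)+M\gamma\qquad(i\ne j).
$$
This function is convex, because $(s,\gamma)\mapsto s+M\psi((\gamma-s)/M)$ is convex and nondecreasing in $s$. Its gradient is $((1-\psi')\nabla\phi_i,\;M+\psi')$. Its smoothness constant exceeds that of $\phi_i$ by at most $(1+L^2)/M=\frac1{10}$.

Call a step *active* if its batch contains an index other than $j$. Start from $\gamma=m^2(M+1)$. On the segment $[u^-,u^+]$, convexity gives $\phi_i\le0$. As long as $u$ stays on this segment, the first $m^2$ active steps have $\psi'=1$. They exert no force on $u$, and they bring $\gamma$ to zero.

Suppose that $u=u^\pm$ at that moment. After $n$ further active steps, $\gamma\le-nM$ while $\phi_i(u)\ge-nL^2$ for every $i\ne j$. Thus $\psi'=0$ from then on, and $u$ takes exact gradient steps on the $\phi_i$.

**Step 3: The Removed Sample.** Let $e$ be the unit vector along $u^+-u^-$, and let $\lambda=b\|u^+-u^-\|/K$. Eq. (11) gives $\lambda\le1$. Append a coordinate $\zeta$ and define
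$$
\tilde\ell_j=2\lambda\psi(Y/2),\qquad Y=K(2\lambda/b+3)-1-\langle e,u-u^-\rangle-\zeta .
$$
This function is convex and $\lambda$-smooth. The final losses are
$$
\begin{aligned}
b=1:&\quad\ell_j=\tilde\ell_j-3\zeta,&&\ell_i=\tilde\ell_i;\\
b=N:&\quad\ell_j=\tilde\ell_j,&&\ell_i=\tfrac N{N-1}(\tilde\ell_i-3\zeta).
\end{aligned}
$$
All are $1$-smooth, since $\tilde\ell_i$ is $\frac15$-smooth in case (D). They share an absolute Lipschitz bound $G_0$. Initialize $u=u^-$ and $\zeta=0$. For $b=N$, the coordinates $\tau,\nu,P,\gamma,\zeta$ have total real dimension six.

Call a step a *hit* if its batch contains $j$. Suppose that the first $m^2$ steps contain at least $2K-1$ hits. The counterfactual run stays at $u^-$ throughout the delay.

In the full run, $Y\ge2$ before each of the first $K$ hits. Each of these hits adds $(\lambda/b)e$ to $u$ and lowers $Y$ by $2\lambda/b+3$. After them, $u=u^+$ and $Y=-1$. The next $K-1$ hits leave $u$ fixed and bring $Y$ to
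$$
-1-3(K-1)\le-K\le-\|u^+-u^-\| .
$$
The vector $e$ involves only the signed part $(\nu,P)$, whose norm never increases during the rotation. Hence $\langle e,u-u^+\rangle\ge-\|u^+-u^-\|$ at every later state. As $\zeta$ never decreases, $Y\le0$ persists, and sample $j$ does not disturb the rotation.

**Step 4: Probability of Success.** We need three events:

1. The first $m^2$ steps contain at least $2K-1$ hits.
2. The $T$ steps contain at least $2m^2$ active steps.
3. In case (S), no label repeats during the rotation.

For $b=N$, all three hold. Now let $b=1$.

If $m^2/N\ge2$, then $2K-1\le\lfloor m^2/N\rfloor$. The first event is then certain under reshuffling. Under independent sampling it has probability at least $1/2$, because a binomial median is at least the integer part of the mean. If $m^2/N<2$, one hit suffices, and its probability is at least $1-e^{-1/5}>1/6$ under either scheme.

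Since $2m^2\le T/2$, Markov's inequality shows that the second event fails with probability at most $2/N$.

For the third event, delete $j$ from the sample sequence. What remains is independent sampling or reshuffling on $N-1$ indices. The first four labels contain different positive numbers of the letter $j$, so they never repeat.

For any two other labels, reveal their at most ten letters in time order. If the labels coincide, each letter of the later one must equal a specified letter that is already revealed. Each such event has conditional probability at most $1/(N-10)$. Since $m^2\le N^2$, a repeat has probability at most $m^4(N-10)^{-5}\le C/N$.

For large $N$, all three events therefore hold with probability at least $1/10$.

**Step 5: Counting Swings.** Let $q$ select the real part of the first entry of $\sigma P$. After $n\le m^2$ rotation steps,
$$
\langle q,\Delta\rangle=-2r\cos(\omega n).
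$$
Between consecutive times $n_l=\lceil l\pi/\omega\rceil$, this value changes by at least $4r\cos\omega\ge2r\ge\delta/(30G_0)$. There are $\lfloor\omega m^2/\pi\rfloor$ such windows. Eq. (12) completes the proof, with $\varepsilon_0=1/(30G_0)$. ∎

## Appendix E. Proofs of Propositions 3 and 4

### A. Cyclic Order

Take $\eta=1$ and $G=8$, so that $\delta=8N$. Let $j=N$ and $\ell_j(\theta)=-\theta_1$. For $i<N$, let $s_i(\theta)$ be the distance to the line through the origin at angle $2\pi i/(N-1)$. Let $\ell_i$ be the Huber function that equals $s_i^2/2$ for $s_i\le8$. Use the order $N,1,\dots,N-1$ and start at zero.

The counterfactual run stays at zero. The full run has norm at most $N$ during the $N$ epochs. Its distance to the next line is at most $N\sin(2\pi/(N-1))\le8$, so each step with $i<N$ is an orthogonal projection.

Each epoch therefore adds $1$ to the radius, makes one full turn, and multiplies the radius by
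$$
\cos^{N-1}\big(2\pi/(N-1)\big)\ge1-C/N .
$$
The radius is at least $cN$ throughout the last $\lfloor N/2\rfloor$ epochs. Each of these epochs contains a window in which the first coordinate changes by at least $cN$. ∎

### B. Spurious Swings

Take $\eta=G=1$, $\ell_j(\theta)=-\theta_1$, and $\ell_i=\frac N{N-1}\phi$ for $i\ne j$. Let $\beta=1/(4T)$. Begin with a smooth convex radial $\phi$ that equals $\beta\|\theta\|^2/2$ for $\|\theta\|\le T$ and satisfies $\|\nabla\phi\|\le\frac12$ and $\nabla^2\phi\preceq\beta I$.

Starting at zero gives $y_t=0$ and $x_{t+1}=(1-\beta)x_t+e_1/N$. The true influence is monotone, and the points $x_t$ are distinct.

We now alter the Hessians without altering either run. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0\preceq M\preceq I/4$, consider the bump
$$
\tfrac12\,\theta^\top M\theta\;\chi\big(\epsilon\log(\|\theta\|/\varrho)\big).
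$$
It is smooth and supported in the ball of radius $\varrho$. At the origin it has gradient zero and Hessian $M$. Everywhere, its gradient is $O(\varrho)$ and its Hessian is $\chi M+O(\epsilon)$.

For small $\epsilon$ and $\varrho$, we may therefore add such bumps to $\phi$ in disjoint balls around the points $x_t$ with $t_0\le t<T$, where $t_0=\lceil T/2\rceil$. This preserves both runs, and it keeps $\|\nabla\phi\|\le\frac12$ and $0\preceq\nabla^2\phi\preceq I/2$. In particular, $\|\widehat\Delta_t\|\le\delta$ for $t\le T$.

Choose the matrices in time order. Let $\vartheta=T^{-1/2}$. Let $e$ be the direction of $\widehat\Delta_t$, chosen arbitrarily if $\widehat\Delta_t=0$, and let $e^\perp$ be its rotation by a right angle. Set
$$
M_t=\tfrac14n_tn_t^\top,\qquad n_t=e\sin\vartheta-e^\perp\cos\vartheta .
$$
In complex notation,
$$
\widehat\Delta_{t+1}=\Big(1-\beta-\tfrac14\sin^2\vartheta+\tfrac{\mathrm i}4\sin\vartheta\cos\vartheta\Big)\widehat\Delta_t-\frac1N=e^{\mathrm i\vartheta/4}\widehat\Delta_t+O(\delta/T).
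$$
Thus $\widehat\Delta_{t_0+n}=e^{\mathrm in\vartheta/4}\widehat\Delta_{t_0}+O(n\delta/T)$.

The starting value $\widehat\Delta_{t_0}=-x_{t_0}$ is real and has magnitude at least $3\delta/8$. For $n\le cT$ with $c$ small, the error is below $\delta/20$. Over this range, the estimate completes order $\sqrt T$ half-turns. Each half-turn changes its first coordinate by at least $\delta/2$. ∎
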